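# Stochastic Bandits with Piecewise Linear Neural Networks Have Minimax Regret $\tilde\Theta(T^{6/11})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Bastani, Goel and Bastani (2024) obtain $\tilde O(\sqrt T)$ regret when the reward is a sum of separated unit-norm ReLU neurons on the sphere, and they propose extending this to piecewise linear activations. We determine how far the guarantee extends. We construct a monotone activation with three breakpoints for which, under their assumptions and in every dimension $d\ge3$, every algorithm has worst-case regret $\Omega(T^{6/11})$. We also give an algorithm with regret $\tilde O(T^{6/11})$ for every piecewise linear activation. If the optimal action is at distance at least $\nu$ from all kinks of the network, the minimax rate is $\tilde\Theta(\sqrt T+\min\{(T/\nu)^{3/8},T^{6/11}\})$. For unknown $\nu$ we determine the whole trade-off between easy and hard instances. In particular, the best additive term that can accompany $\tilde O(\sqrt T)$ is $\nu^{-3/2}$.

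## 1 Introduction

In a neural network bandit, a learner chooses actions $x_t$ and observes $y_t=f^*(x_t)+\xi_t$, where $f^*$ is an unknown network. Xu et al. (2024) study actions on the unit sphere and rewards
$$f(x)=\sum_{i\in[k]}g(\theta_i^\top x),\qquad \|\theta_i\|=1,\qquad \|\theta_i\pm\theta_{i'}\|\ge\alpha_0\ \ (i\ne i'),\tag{1}$$
where $g$ is the ReLU. Their algorithm OFU-ReLU explores until it can tell which neurons are active, and then runs a linear bandit. Its regret is $\tilde O(k^{14}d^3(\nu_*^{-8}\vee d^4)+kd\sqrt T)$. Here the *gap* $\nu_*$ is the distance from the optimal action to the nearest hyperplane where the network bends. They prove that $\nu_*>0$, and they close by asking for a generalization to piecewise linear activations.

There is good reason to expect one. For every such activation, the reward has finitely many affine pieces, and separation makes those pieces estimable at the parametric rate. Explore-then-commit therefore gives $\tilde O(T^{2/3})$, while the usual two-point argument gives $\Omega(\sqrt T)$. We know of no sharper bounds for this problem.

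**Contribution.** We show that neither rate is correct. Let
$$\Gamma(B,\nu)=\min\{B^{-5/3}/\nu,\ B^{-5/6}\},\qquad \Gamma(B,0)=B^{-5/6}.$$

Our main result is a lower bound for one fixed, known activation (Theorem 3.1). *A policy with worst-case regret $B$ on networks with a constant gap has regret $\Omega(T\,\Gamma(B,\nu))$ on some network with gap at least $\nu$.* The hard networks satisfy (1), and their width and separation do not change with $T$.

We then match this bound for all $B$ and $\nu$, up to logarithms (Theorem 4.3). The algorithm covers every piecewise linear activation, as well as separated ReLU networks with unknown biases and output weights of either sign. Together, the two theorems give the following rates.

| Setting | Optimal regret, up to logarithms |
|---|---|
| No assumption on the gap | $T^{6/11}$ |
| Gap at least $\nu$, with $\nu$ known | $\sqrt T+\min\{(T/\nu)^{3/8},T^{6/11}\}$ |
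| Bounds of the form $\sqrt T+\nu_*^{-a}$ | $a=3/2$ |
| Worst case, given $\tilde O(\sqrt T)$ regret at constant gap | $T^{7/12}$ |

The exponents come from a geometric fact. A ReLU neuron bends along a great subsphere, and separated great subspheres cross transversally. A breakpoint away from zero produces a smaller subsphere, and two of these can be tangent even when their neurons are far apart. At a tangency, kinks can cancel and hide a bump.

Our results concern the dependence on $T$ and the gap. We do not claim polynomial dependence on $k$ and $d$, or computational efficiency.

### 1.1 Other Related Work

Dong et al. (2021) prove lower bounds by hiding a biased ReLU on a cap of small measure. Huang et al. (2021) study dimension dependence for polynomial rewards, and Rajaraman et al. (2023) study the burn-in of ridge bandits. Dey et al. (2026) obtain the rate $T^{2/3}$ for single-index bandits with an unknown nonparametric link. Bacchiocchi et al. (2025) treat piecewise linear rewards of one variable under a monotonicity assumption.

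Hiding a bump in an interval goes back to Kleinberg (2004). Trade-offs between easy and hard instances were proved for unknown smoothness by Locatelli and Carpentier (2018) and Hadiji (2019), and our final change of measure follows that pattern.

The algorithm uses barycentric spanners (Awerbuch and Kleinberg, 2008) and least-squares confidence sets (Russo and Van Roy, 2013). Reading a neuron from the two sides of its kink is standard in network extraction (Rolnick and Kording, 2020). The random colouring in Lemma 4.4 adapts the fault-tolerant spanner argument of Dinitz and Krauthgamer (2011).

## 2 Problem Formulation

**Notation.** Throughout, $d\ge3$ and $\mathcal X=S^{d-1}$. We identify an affine function $\ell(x)=u^\top x-b$ with the vector $(u,b)$, and unmarked norms are Euclidean. We write $z_+=\max\{z,0\}$ and $\operatorname{osc}_Q h=\sup_Qh-\inf_Qh$.

**Piecewise Linear Networks.** Let $g$ be continuous and piecewise linear, with breakpoints $z_1,\dots,z_q\in(-1,1)$. We denote the class (1) by $\mathcal N(g,k,\alpha_0)$. Our upper bound applies to the larger class $\mathcal F=\mathcal F(m,\kappa)$ of functions
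$$f(x)=\ell_0(x)+\sum_{j\in[m]}\sigma_j|\ell_j(x)|,\qquad \sigma_j\in\{\pm1\},\quad \ell_j=(u_j,b_j),$$
that satisfy the following assumption. We call $\ell_1,\dots,\ell_m$ the *kinks*.

**Assumption 2.1.**

1. $\|\ell_j\|\le1/\kappa$ for $0\le j\le m$.
2. $\|u_j\|-|b_j|\ge\kappa$ for $j\in[m]$.
3. $\|\ell_i-\lambda\ell_j\|\ge\kappa$ for all distinct $i,j\in[m]$ and all $\lambda\in\mathbb R$.

Thus each kink cuts the sphere properly, and different kinks lie on separated hyperplanes. We regard $f$ as its list of parameters, and write $\ell_j',\ell_j^*,\dots$ for the kinks of $f',f^*,\dots$.

If $g(z)=a_0+a_1z+\sum_lc_l|z-z_l|$, then the network (1) has kinks $|c_l|(\theta_i,z_l)$, no two of which are proportional. By compactness, $\mathcal N(g,k,\alpha_0)\subseteq\mathcal F(kq,\kappa)$ for some $\kappa>0$.

All constants are positive and depend only on $(d,m,\kappa)$. The constants $c$ and $C$ may change from line to line.

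**Bandit Problem.** In round $t$ the learner plays $x_t\in\mathcal X$ and observes $f^*(x_t)+\xi_t$. The noise is i.i.d., centred and 1-subgaussian, and it is standard Gaussian in the lower bounds. The regret is $R_T=\sum_{t\le T}(\max_{\mathcal X} f^*-f^*(x_t))$.

**Definition 2.2.** The gap of $f$ is
$$\nu_*(f)=\max_{x^*\in\arg\max_{\mathcal X} f}\ \min_{j\in[m]}\ |\ell_j(x^*)|/\|u_j\|.$$

For ReLU networks this is the gap of Xu et al. The next result strengthens their positivity statement, and shows that their regret bound is uniform over their class.

**Proposition 2.3.** *Every ReLU network (1) has $\nu_*\ge1/(2k)$. Every $f\in\mathcal F$ with all $\sigma_j=1$ has $\nu_*\ge c$.*

The proof is in Appendix A. Together with Theorem 4.3, it gives $\tilde O(\sqrt T)$ regret for every convex piecewise linear activation.

## 3 Lower Bound for Piecewise Linear Networks

Let $\omega=1/5$. Define the continuous nondecreasing activation $g_0$ by $g_0(-1)=0$ and
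$$g_0'(z)=\begin{cases}1/\sin3\omega,&\cos3\omega<z<\cos2\omega,\\ 1/\sin\omega,&\cos2\omega<z<\cos\omega,\\ 0,&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *For each $d\ge3$ there are $c,\nu_0,T_0>0$ with the following property. Fix $T\ge T_0$ and any policy, and set*
$$\mathcal R(\nu)=\sup\{\mathbb E_fR_T:\ f\in\mathcal N(g_0,4d+2,\tfrac1{15}),\ \nu_*(f)\ge\nu\},\qquad B=\mathcal R(\nu_0).$$
*Then $B\ge c\sqrt T$, and $\mathcal R(\nu)\ge cT\,\Gamma(B,\nu)$ for every $\nu\in[0,\nu_0]$.*

*Proof Sketch.* Four separated neurons have nearly tangent kinks that almost cancel along an arc. What remains is a bump of width $\nu$ and height $\epsilon$, placed anywhere in an arc of length $\delta$. The learner has three options.

- Searching the arc costs $\delta/(\nu\epsilon)$.
- At distance $r$ from the arc, the kinks separate by only $r^2$, while other neurons impose regret $r$. Locating the kinks there costs $\delta^{-3/2}$, at $r=\sqrt\delta$.
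- Ignoring the bump costs $\epsilon T$.

Equating the three costs gives $(T/\nu)^{3/8}$. A bump cannot be higher than it is wide, which caps the bound at $T^{6/11}$. ∎

The full proof is in Appendix B.

## 4 Algorithm for Piecewise Linear Bandits

### 4.1 Algorithm Design

The algorithm takes a budget $B\in[\sqrt T,T]$. Set
$$\delta=B^{-2/3},\qquad \delta_0=B^{-1/2}=\delta^{3/4}.$$
By the next lemma, about $B$ rounds of exploration determine all parameters to accuracy $\delta_0$.

**Lemma 4.1.** *There is a set $Z\subset\mathcal X$ of constant size with the following property. Let $f,f'\in\mathcal F$ satisfy $\max_Z|f-f'|\le\tau\le c$. After permuting the kinks of $f'$ and negating some of them, $\sigma_j=\sigma_j'$ for $j\in[m]$ and $\|\ell_j-\ell_j'\|\le C\tau$ for $0\le j\le m$.*

To improve on $\delta_0$, we measure kinks one at a time near good actions.

Call $x\in\mathcal X$ *$s$-clear* for $f$ if $|\ell_j(x)|\ge s$ for all $j\in[m]$. Call $y\in\mathcal X$ an *$s$-gate* of $f$ for kink $j$ if
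$$\ell_j(y)=0,\qquad |\ell_i(y)|\ge(1+2\kappa^{-2})s\quad\text{for all } i\in[m]\setminus\{j\}.$$
For small $s$, Lemma D.1(b) gives points $y^\pm\in\mathcal X$ within $2s/\kappa$ of the gate with $\ell_j(y^\pm)=\pm s$. We call them its *flanks*. They are $s$-clear, and only kink $j$ changes sign between them.

**Lemma 4.2.** *There are constants $M,L>1$ such that the following hold for all $f\in\mathcal F$, $j\in[m]$ and $0<s\le c$.*

*(a) If $x\in\mathcal X$ and $|\ell_j(x)|\le s$, then there is an $s$-gate for $j$ within $C\sqrt s$ of $x$.*

*(b) Suppose that $1-\|z\|^2=Ms$, that $|\ell_j(z)|\le s$, and that no $|\ell_i(z)|$ with $i\in[m]$ lies in $(s,Ls]$. Then there is an $s$-gate for $j$ within $Cs$ of $z$.*

Part (a) lets us reach accuracy $\delta$ at cost $\sqrt\delta\cdot\delta^{-2}=B$. Part (b) applies on a chord between two distant good actions, where it gives accuracy $\delta^{5/4}$ at the same cost. The only uncertainty left is then the offsets of the kinks inside a bounded number of small sets.

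**Measuring.** The algorithm maintains a set $V\subseteq\mathcal F$ of candidates with common signs $\sigma_j$. An action $x$ is *settled* if, for each $j\in[m]$, the value $\ell_j(x)$ has the same nonzero sign for all $f\in V$. At a settled action, $f(x)$ is a known linear function of $(\ell_0,\dots,\ell_m)\in\mathbb R^{d'}$, where $d'=(m+1)(d+1)$.

The subroutine $\mathrm{Measure}(Y,\tau)$ takes the feature vectors of the settled actions in $Y$. Among them it chooses a basis of their span whose absolute determinant is at least half the supremum. It plays each basis action $\lceil C\tau^{-2}\log T\rceil$ times. It then removes every candidate that misses one of the sample means by more than $\tau/(4d')$.

By Cramer's rule, each of these feature vectors has coefficients in $[-2,2]$ in the basis. Hence any two survivors satisfy
$$|f-f'|\le\tau\quad\text{at every action of $Y$ that was settled before the call.}\tag{2}$$

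### 4.2 OFU-PL Algorithm

The constants $K_1,\dots,K_5$ are fixed in the proof. If a required choice is impossible, the algorithm plays arbitrarily from then on.

1. **Explore.** Play each point of $Z$ for $\lceil CB\log T\rceil$ rounds. Let $\hat f\in\mathcal F$ be a best uniform fit to the sample means. Set
$$V=\{f\in\mathcal F:\sigma=\hat\sigma,\ \max_{0\le j\le m}\|\ell_j-\hat\ell_j\|\le\delta_0/4\}.$$
2. **Locate.** Let $A(s)=\{x:\hat f(x)\ge\max\hat f-K_1\sqrt s\}$, and let $n$ be minimal with $4^n\delta\ge\delta_0$. For $s=4^n\delta,4^{n-1}\delta,\dots,\delta$, call $\mathrm{Measure}(A(s),s/8)$.
3. **Refine.** Pick $\tilde f\in V$ and let $\tilde A(\lambda)=\{x:\tilde f(x)\ge\max\tilde f-\lambda\delta\}$. Call $\mathrm{Measure}(\tilde A(K_3),\delta^{5/4})$.
4. **Play optimistically.** Set
$$\underline\nu=K_4\delta^{5/4},\qquad \mathcal D=\{\underline\nu,2\underline\nu,4\underline\nu,\dots\}\cap(0,\delta],\qquad \operatorname{pen}(\nu)=\frac{\delta}{\nu B}.$$
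Using only the data of this stage, let $\bar f_t$ be a least-squares fit in $V$, and let
$$V_t=\Big\{f\in V:\sum_{t'<t}(f-\bar f_t)^2(x_{t'})\le K_5\log T\Big\}.$$
Choose $(f_t,x_t,\nu_t)$ to maximize $f(x)-\operatorname{pen}(\nu)$ over $f\in V_t$, $\nu\in\mathcal D$, and $x\in\tilde A(K_2)$ that is $\nu$-clear for $f$. Play $x_t$.

**Theorem 4.3.** *For all $T\ge2$, $B\in[\sqrt T,T]$ and $f^*\in\mathcal F$, OFU-PL satisfies*
$$\mathbb ER_T\le C\big(B\log^3T+T\,\Gamma(B,\nu_*(f^*))\big).$$

The first three stages cost $O(B\log T)$. The last stage is controlled by the following lemma.

**Lemma 4.4.** *With probability at least $1-C/T$, for every $\nu\in\mathcal D$,*
$$\sum_{t:\,\nu_t=\nu}(f_t-f^*)^2(x_t)\le C\,\frac\delta\nu\,\log^2T.$$

Each kink has about $\delta/\nu$ possible offsets, so there are about $(\delta/\nu)^m$ combinations. The lemma says that only the first power is paid. Appendix C proves the theorem and the three lemmas.

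### 4.3 Optimal Rates

**Corollary 4.5.** *In each statement, the upper bound holds on $\mathcal F$ and the lower bound holds on $\mathcal N(g_0,4d+2,\frac1{15})$.*

*(i) For $0\le\nu\le\nu_0$, the minimax regret over networks with gap at least $\nu$ is*
$$\tilde\Theta\big(\sqrt T+\min\{(T/\nu)^{3/8},\,T^{6/11}\}\big).$$

*(ii) Regret $O(\sqrt T\log^3T+\nu_*^{-3/2})$ is achievable without knowing the gap. The exponent $3/2$ cannot be lowered, even by a policy that is given a lower bound $\nu$ on the gap and may pay $\nu^{-a}$.*

*(iii) Among policies with regret $\tilde O(\sqrt T)$ whenever $\nu_*\ge\nu_0$, the best worst-case regret is $\tilde\Theta(T^{7/12})$.*

*Proof.* Since $\mathcal R(\nu)\ge\mathcal R(\nu_0)$, the two theorems reduce (i) to minimizing $B+T\Gamma(B,\nu)$ over $B\gtrsim\sqrt T$. The two terms are equal at $B=\min\{(T/\nu)^{3/8},T^{6/11}\}$.

At $B=\sqrt T$ we have $T\Gamma=\min\{T^{1/6}/\nu,T^{7/12}\}$, which gives (iii). Since $T^{1/6}/\nu\le\sqrt T+\nu^{-3/2}$, it also gives the upper bound in (ii). Finally, let $0<a<3/2$ and $T=\lceil\nu^{-2a}\rceil$. Then the rate in (i) exceeds $\sqrt T+\nu^{-a}$ by a positive power of $1/\nu$. ∎

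## 5 Conclusion

The uniform $\tilde O(\sqrt T)$ guarantee for ReLU bandits extends to convex piecewise linear activations. For general ones, the best possible exponent is $6/11$.

Our activation is tuned so that two of its slope changes cancel at a tangency. We do not determine which other nonconvex activations admit $\sqrt T$ regret. The case $d=2$ and the dependence on $k$ and $d$ also remain open.

## A Proof of Proposition 2.3

A ReLU network equals $\max_{J\subseteq[k]}v_J^\top x$, where $v_J=\sum_{i\in J}\theta_i$. So every maximizer has the form $x^*=v_J/\|v_J\|$, with $\|v_J\|$ maximal. Adding or removing neuron $i$ cannot increase this norm, which gives $|\theta_i^\top v_J|\ge1/2$. The first claim follows from $\|v_J\|\le k$.

For the second claim, orient the kinks so that $\ell_j(x^*)\ge0$, and let $\lambda=\sum_{j=0}^m\ell_j$. Then $\lambda\le f$ with equality at $x^*$. So $x^*$ maximizes the affine function $\lambda$ on $\mathcal X$, and therefore $\lambda(x)\ge f(x^*)-C\|x-x^*\|^2$. Since $f\ge\lambda-2\ell_j$, we obtain
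$$-2\ell_j(x)\le C\|x-x^*\|^2\quad\text{on }\mathcal X.$$
If $\ell_j(x^*)\le s\le\kappa/2$, then Lemma D.1(b) gives $x$ within $4s/\kappa$ of $x^*$ with $\ell_j(x)=-s$. This forces $s\le Cs^2$, which is false for a small constant $s>0$. ∎

## B Proof of Theorem 3.1

In this appendix, constants depend only on $d$.

**Step 1: two profiles.** Let $G=g_0(1)$ and $\gamma(s)=g_0(\cos s)$. The even function $\gamma$ equals $G$ on $[0,\omega]$ and vanishes on $[3\omega,\pi]$. It is decreasing and strictly concave on each of $[\omega,2\omega]$ and $[2\omega,3\omega]$. The slopes of $g_0$ were chosen so that
$$\gamma'(\omega+)=\gamma'(3\omega-)=-1.\tag{3}$$
For small $\epsilon\ge0$ and for $\beta$ close to $3\omega/2$, define
$$P(s)=\gamma(s+\omega)+\gamma(s-3\omega-\epsilon),\qquad D_\beta(s)=\gamma(s-\beta)+\gamma(s+\beta).$$

**Lemma B.1.**

*(a) $P\le G$ everywhere.*

*(b) On $(-\omega,\omega)$ we have $P(s)=G-\min\{s_+,\epsilon\}+\Psi(s)$, where $\Psi\le0$ is continuously differentiable and $|\Psi'(s)|\le C|s|$.*

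*(c) $D_\beta(s)\le2\gamma(\beta)-cs^2$ for $|s|\le\pi$, and $|D'_{3\omega/2}(s)|\le C|s|$ for $|s|<\omega/2$.*

*Proof.* (a) Both summands are positive only if $s\in(0,2\omega)$ modulo $2\pi$. There $P(s)\le\gamma(\omega+s)+\gamma(3\omega-s)$. This bound is symmetric under $s\mapsto2\omega-s$. For $s\le\omega$, concavity and (3) bound it by $(G-s)+s$.

(b) On this interval, $P=G$ for $s\le0$. By (3), $P'$ jumps by $-1$ at $0$ and by $+1$ at $\epsilon$. Elsewhere $-C\le P''\le0$. Integrating gives the claim.

(c) Suppose that both $\cos(s\pm\beta)\ge\cos2\omega$. Since $g_0$ is concave on $[\cos2\omega,1]$,
$$D_\beta(s)\le2g_0(\cos\beta\cos s)=2\gamma(\beta)-\frac{2\cos\beta}{\sin\omega}(1-\cos s).$$
Equality holds for $\beta=3\omega/2$ and $|s|\le\omega/2$, which gives the derivative bound. In the remaining case, $D_\beta(s)\le\gamma(\omega)+\gamma(2\omega)\le2\gamma(\beta)-c$ by strict concavity. ∎

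**Step 2: the networks.** Write $v_i(s)=e_1\cos s+e_i\sin s$. Take parameters $p,a,h\in\mathbb R$ and $w,\epsilon\ge0$, all below a small constant in absolute value. Define $\beta_h=\frac32\omega+O(|h|)$ by $2\gamma(\beta_h)=2\gamma(\frac32\omega)-h$. The network has the following $4d+2$ neurons.

| Group | Neurons |
|---|---|
| Steps | $v_2(p\pm(a-\omega))$ and $v_2(p\pm(a+\epsilon+3\omega))$ |
| Dome | $v_2(p\pm\frac32\omega)$ |
| Walls | $v_i(\pm(\omega-w))$ for $3\le i\le d$ |
| Decoy | $-v_i(\pm\frac12\omega)$ for $2\le i\le d$, and $-v_3(\pm\beta_h)$ |

When all parameters vanish, distinct neurons satisfy $\|\theta\pm\theta'\|\ge2\sin(\omega/4)>0.09$. So the separation is at least $1/15$ for small parameters.

Since $6\omega<\pi/2$, the first three groups vanish on $\mathcal X_-=\{x:e_1^\top x\le0\}$, and the decoy vanishes on $\mathcal X_+=\mathcal X\setminus\mathcal X_-$.

Write $x\in\mathcal X_+$ as $(\rho\cos\varphi,\rho\sin\varphi,x_\perp)$, with $|\varphi|<\pi/2$ and $r=\|x_\perp\|$. We have $1-\rho\le r^2$, and $g_0$ is nondecreasing and vanishes on negative inputs. Hence
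$$0\le\gamma(\varphi-s)-g_0(v_2(s)^\top x)\le Cr^2.\tag{4}$$
At $r=0$, the steps and the dome contribute
$$P(\varphi-p-a)+P(p-\varphi-a)+D_{3\omega/2}(\varphi-p).\tag{5}$$

One neuron of the $i$th wall pair has input at most $\cos\omega+w-c|e_i^\top x|$. Also $G-g_0(z)\ge c(\cos\omega-z)_+$ on $[-1,1]$. Put $H=(2d-2)G+2\gamma(\frac32\omega)$. Then Lemma B.1 and (4) give
$$f(x)\le H-c(\varphi-p)^2-(cr-Cw)_+\qquad\text{on }\mathcal X_+.\tag{6}$$
Applying Lemma B.1(c) in the same way to the decoy gives
$$\max_{\mathcal X_-}f=f(-e_1)=H-h.\tag{7}$$
The point $-e_1$ is at distance at least a constant from every kink.

Suppose that $a=w$ and that $p^2$ is at most a small constant times $w$. At $x=v_2(p)$, two step neurons and all wall neurons have input at least $\cos\omega+c_0w$. The other two step neurons have input at most $\cos3\omega-c_0w$. Here $c_0>0$ is a constant. Therefore
$$f(v_2(p))=H,\quad\text{and $v_2(p)$ is at distance at least $c_0w$ from every kink.}\tag{8}$$

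**Step 3: the bound on $B$.** Take $p=\epsilon=0$, let $a=w$ be a small constant, and let $h=\pm T^{-1/2}$. By (6)–(8), one of these two networks is maximized at $e_1$ and the other at $-e_1$. Fix $\nu_0>0$ below $c_0w$ and below the constant distance stated after (7). Both networks then have gap at least $\nu_0$.

In each network, every action in the wrong hemisphere has regret at least $T^{-1/2}$. The networks differ uniformly by $O(T^{-1/2})$, so the two laws of the history have divergence at most $C$. Apply Lemma D.4 to the event that at least half of the actions lie in $\mathcal X_+$. This gives $B\ge c\sqrt T$.

**Step 4: hiding the bump.** For a small constant $c_1\le1$ chosen in Step 6, set
$$\delta=c_1B^{-2/3},\qquad w=\max\{\nu/c_0,\ \delta^{5/4}\}.$$
By Step 3, $\delta$ is as small as we wish once $T_0$ is large.

If $w>\delta$, then $\nu>c_0\delta$. In that case $T\Gamma(B,\nu)\le CT/B\le CB\le C\mathcal R(\nu)$, and we are done. So assume $w\le\delta$, and set
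$$\epsilon=\delta^{5/2}/w\in[\delta^{3/2},w],\qquad h=\epsilon/2,\qquad N=\lceil\delta/w\rceil.$$
Let $f_0$ be the network with $(p,a)=(0,-\epsilon/2)$. For $n\in[N]$, let $f_n$ be the network with $(p,a)=(p_n,w)$, where $p_n=4nw\le8\delta$.

Since $p_n^2\le64\delta^{3/4}w$, statement (8) applies to $f_n$. Thus $f_n$ has maximum $H$ and gap at least $\nu$. Every action in $\mathcal X_-$ has regret at least $\epsilon/2$ under $f_n$.

For $f_0$, note the identity
$$\min\{(\varphi+\epsilon/2)_+,\epsilon\}+\min\{(\epsilon/2-\varphi)_+,\epsilon\}=\epsilon.\tag{9}$$
With (4) and Lemma B.1, it shows that $f_0\le H-\epsilon$ when $|\varphi|\le\omega/4$. By (6), the same holds on the rest of $\mathcal X_+$. So $f_0$ is maximized at $-e_1$ and has gap at least $\nu_0$. Its regret function $\Delta=H-\epsilon/2-f_0$ satisfies
$$\Delta\ge\epsilon/2,\qquad \varphi^2\le C\Delta,\qquad r\le C(\Delta+w)\qquad\text{on }\mathcal X_+.\tag{10}$$

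**Step 5: information costs regret.** We claim that, with $C$ independent of $c_1$,
$$\frac1N\sum_{n\in[N]}(f_n-f_0)^2(x)\le C\delta^{3/2}\Delta(x)\qquad\text{for all }x\in\mathcal X.\tag{11}$$
The left side vanishes on $\mathcal X_-$, so let $x\in\mathcal X_+$.

The networks $f_n$ and $f_0$ differ only in the steps and the dome, whose neurons move by $O(\delta)$. Hence $|f_n-f_0|\le C\delta$.

Suppose first that $r=0$ and $|\varphi|\le\omega/4$, and insert Lemma B.1(b) into (5). For $f_n$, the two minima sum to a number in $[0,\epsilon]$, and this number equals $\epsilon$ when $|\varphi-p_n|\ge2w$. For $f_0$ they sum to $\epsilon$, by (9). The terms $\Psi$ and $D_{3\omega/2}$ have arguments that move by $O(\delta)$ and derivatives of size $O(|\varphi|+\delta)$. Therefore
$$|f_n-f_0|\le\epsilon\,\mathbf 1\{|\varphi-p_n|<2w\}+C\delta(|\varphi|+\delta).$$
For $|\varphi|>\omega/4$, this inequality follows from the uniform bound $C\delta$. For general $r$, combine it with (4) and the uniform bound to obtain
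$$|f_n-f_0|\le\epsilon\,\mathbf 1\{|\varphi-p_n|<2w\}+C\delta(|\varphi|+\delta)+C\min\{\delta,r^2\}.$$

We bound the squares of the three terms, using (10).

- The $N$ windows are disjoint, so the first square averages to at most $\epsilon^2/N\le\delta^{3/2}\epsilon$.
- The second square is at most $C\delta^2\Delta+C\delta^4$.
- If $\Delta\ge w$, then $\min\{\delta,r^2\}^2\le\delta^{3/2}r\le C\delta^{3/2}\Delta$. Otherwise $r^4\le Cw^4\le C\delta^4$.

Since $\delta^4\le\delta^{3/2}\epsilon\le2\delta^{3/2}\Delta$, this proves (11).

**Step 6: change of measure.** Let $\mathbb P_n$ be the law of the history under $f_n$. By (11) and Lemma D.4,
$$\frac1N\sum_n\mathrm{KL}(\mathbb P_0,\mathbb P_n)\le C\delta^{3/2}\,\mathbb E_0R_T\le Cc_1^{3/2}.$$
Choose $c_1$ so that this is at most $1/8$. Then some $\mathbb P_n$ is within $1/4$ of $\mathbb P_0$ in total variation.

If $\epsilon T\le16B$, then $\mathcal R(\nu)\ge B\ge\epsilon T/16$. Otherwise, let $T_+$ be the number of actions in $\mathcal X_+$. By (10), $\mathbb E_0T_+\le2B/\epsilon\le T/8$. Hence $\mathbb P_0(T_+<T/2)\ge3/4$ and $\mathbb P_n(T_+<T/2)\ge1/2$. It follows that $\mathbb E_nR_T\ge\epsilon T/8$.

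In both cases $\mathcal R(\nu)\ge\epsilon T/16$. Finally, $\epsilon=\min\{c_0\delta^{5/2}/\nu,\delta^{5/4}\}\ge c\,\Gamma(B,\nu)$. ∎

## C Proof of Theorem 4.3

We prove the two geometric lemmas first, and then follow the stages of the algorithm.

### C.1 Proof of Lemma 4.2

**Lemma C.1.** *Let $\ell=(u,b)$ be a kink of a member of $\mathcal F$. Let $\lambda_1,\dots,\lambda_n$, with $n\le2m$, be affine functions at distance at least $\eta$ from the line $\mathbb R\ell$. For every $x\in\mathcal X$ with $\ell(x)=0$ and every $\rho\in(0,1]$, there is $y\in\mathcal X$ with*
$$\ell(y)=0,\qquad\|y-x\|\le\rho,\qquad|\lambda_i(y)|\ge c\eta\rho^2\quad\text{for all }i.$$

*Proof.* The set $\mathcal X\cap\{\ell=0\}$ is a sphere with centre $o\in\mathbb Ru$ and radius $R\in[\kappa,1]$. Write $x=o+Re$, and let $W=\{u,e\}^\perp$. This subspace is nonzero because $d\ge3$.

Let $a_i$ be the gradient of $\lambda_i$. Subtract from $\lambda_i$ the multiple of $\ell$ that removes the $u$-component of $a_i$. The result has norm at least $\eta$, so
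$$\lambda_i(o)^2+(a_i^\top e)^2+\|\Pi_Wa_i\|^2\ge\eta^2.$$
By Lemma D.1(a), choose a unit vector $v\in W$ with $|a_i^\top v|\ge c\|\Pi_Wa_i\|$ for all $i$. Define
$$y(\tau)=o+R\,\frac{(1-\tau^2)e+2\tau v}{1+\tau^2}.$$
Then $y(\tau)\in\mathcal X\cap\{\ell=0\}$ and $\|y(\tau)-x\|\le2|\tau|$.

Each $(1+\tau^2)\lambda_i(y(\tau))$ is a polynomial of degree at most two, with a coefficient of size at least $c\eta$. Consider the $4m+1$ points $\tau=l\rho/(8m)$ for $0\le l\le4m$. By Lagrange interpolation, each polynomial has absolute value below $c'\eta\rho^2$ at no more than two of them, if $c'$ is small. So one of the points works for every $i$. ∎

*Proof of Lemma 4.2(a).* Move $x$ onto $\{\ell_j=0\}$ by Lemma D.1(b). Then apply Lemma C.1 to the other kinks, with $\eta=\kappa$ and $\rho=C\sqrt s$. ∎

*Proof of Lemma 4.2(b).* Let $z'$ be the projection of $z$ onto the hyperplane $\{\ell_j=0\}$. Then $\|z-z'\|\le s/\kappa$. For $M\ge6/\kappa$ and small $s$, we have $1-\|z'\|^2\in[Ms/2,2Ms]$.

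Let $\Pi$ be the projection onto $u_j^\perp$, and let $I=\{i\in[m]\setminus\{j\}:|\ell_i(z)|\le s\}$. For small $s$, Assumption 2.1(2) gives
$$\|\Pi z'\|^2=\|z'\|^2-b_j^2/\|u_j\|^2\ge c.$$
For $i\in I$, consider the function $\ell_i-\lambda\ell_j$ whose gradient is $\Pi u_i$. Its value at $z'$ is $O(s)$ and its norm is at least $\kappa$. Hence $\|\Pi u_i\|\ge c$.

Lemma D.1(a) now gives a unit vector $v\perp u_j$ with $v^\top z'\ge c$ and $|v^\top u_i|\ge c$ for $i\in I$. Here $c$ does not depend on $M$. The ray $z'+\tau v$ meets $\mathcal X$ at the point $y$ where $\tau(2v^\top z'+\tau)=1-\|z'\|^2$. Thus $Ms/6\le\tau\le Ms/c$.

We have $\ell_j(y)=0$. For $i\in I$,
$$|\ell_i(y)|\ge cMs/6-(1+\kappa^{-2})s.$$
For the remaining $i\ne j$, we have $|\ell_i(y)|\ge Ls-CMs$. Choosing $M$ large and then $L$ large makes $y$ an $s$-gate. ∎

### C.2 Proof of Lemma 4.1

The supremum over a spherical cap of fixed radius is a norm on affine functions. Take $Z$ to be a sufficiently fine net. Then, for the constant radii used below, an affine function bounded by $\tau$ on the points of $Z$ in a cap has norm at most $C\tau$.

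Fix $j\in[m]$. Let $\ell'_{j'}$ be the kink of $f'$ closest to $\mathbb R\ell_j$, at distance $\eta$. By Assumption 2.1, every other kink of $f'$ is at distance at least $c$ from this line. So is every other kink of $f$. Lemma C.1 gives a cap of constant radius, centred on $\{\ell_j=0\}$, on which none of these $2m-2$ kinks vanishes. It contains two caps of constant radius, one where $\ell_j\ge c$ and one where $\ell_j\le-c$.

Suppose that $\eta$ is below a small constant $\eta_1$. After negating $\ell'_{j'}$ if necessary, it has the sign of $\ell_j$ on both caps. So $f-f'$ is affine on each cap, and the two affine functions differ by $2(\sigma_j\ell_j-\sigma'_{j'}\ell'_{j'})$. This difference has norm at most $C\tau$. For small $\tau$, evaluating it on the first cap forces $\sigma_j=\sigma'_{j'}$. Hence $\|\ell_j-\ell'_{j'}\|\le C\tau$.

If $\eta\ge\eta_1$, repeat the argument with a cap that also avoids $\ell'_{j'}$. The difference is now $2\sigma_j\ell_j$. This gives $\kappa\le C\tau$, which is false for small $\tau$.

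The map $j\mapsto j'$ is injective by Assumption 2.1(3). Finally, $|\ell_0-\ell_0'|\le C\tau$ on $Z$, so $\|\ell_0-\ell_0'\|\le C\tau$. ∎

### C.3 The Exploration Stages

We may assume that $T$ exceeds a large constant, so that $\delta$ is small. We analyze Stages 1–3 as if they run to completion, since stopping at round $T$ only lowers the regret.

By subgaussian concentration, Lemma 4.1 and Lemma D.2, the following holds with probability at least $1-C/T$: a relabelling of $f^*$ lies in $V$ throughout, and in every $V_t$. We work on this event. Its complement contributes $O(1)$ to the expected regret.

Stage 1 costs at most $CB\log T$. After it, all $f,f'\in V$ satisfy $\|\ell_j-\ell_j'\|\le\delta_0/2$ for $0\le j\le m$.

**Step 1: reading a kink.** Let $y^\pm$ be the flanks of a gate for kink $j$ of some member of $V$. Suppose that both are settled and lie within $\rho$ of $x$. We claim that, for $f,f'\in V$,
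$$|(f-f')(y^\pm)|\le\tau\quad\Longrightarrow\quad|(\ell_j-\ell'_j)(x)|\le\tau+C\delta_0\rho.\tag{12}$$
Indeed, only kink $j$ changes sign between the flanks. So
$$(f-f')(y^\pm)=\lambda(y^\pm)\pm\sigma_j(\ell_j-\ell_j')(y^\pm)$$
for a single affine function $\lambda$. Both $\lambda$ and $\ell_j-\ell_j'$ are $C\delta_0$-Lipschitz. Subtracting the two equations gives (12).

**Step 2: the second stage.** Say that $V$ *resolves* a set $Y$ at scale $s$ if, for all $x\in Y$, $j\in[m]$ and $f,f'\in V$,
$$\ell_j(x)\ell'_j(x)\le0\quad\Longrightarrow\quad|\ell_j(x)|<s.$$
In that case, any action of $Y$ that is $s$-clear for one member of $V$ is settled.

We show by induction that $V$ resolves $A(s)$ at scale $s$ before the call at scale $s$. This holds at the first call, because $s\ge\delta_0$.

For the inductive step, let $f,f'$ survive the call at scale $s$. Let $x\in A(s/4)$ satisfy $\ell_j(x)\ell_j'(x)\le0$. Then $|\ell_j(x)|<s$. By Lemma 4.2(a), $f$ has an $s$-gate for $j$ whose flanks lie within $C\sqrt s$ of $x$. If $K_1$ is large, the flanks belong to $A(s)$, so they were settled before the call. By (2) and (12),
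$$|\ell_j(x)|\le|(\ell_j-\ell_j')(x)|\le s/8+C\delta_0\sqrt s<s/4.$$
The last inequality uses $\delta_0/\sqrt s\le\delta^{1/4}$. This completes the induction.

By Lemma D.1(c), each point of $A(\delta/4)$ is within $C\delta$ of a point of $A(\delta)$ that is $\delta$-clear for $f^*$. The last call controls $f-f'$ at that point. So at the end of Stage 2,
$$V\text{ resolves }A(\delta)\text{ at scale }\delta,\qquad|f-f'|\le C\delta\ \text{ on }A(\delta/4)\ \text{ for }f,f'\in V.\tag{13}$$

Actions in $A(s)$ have regret at most $K_1\sqrt s+C\delta_0\le C\sqrt s$. Stage 2 therefore costs at most $\sum_sCs^{-3/2}\log T\le CB\log T$.

**Step 3: the third stage.** Fix a constant $\lambda$. For small $\delta$, any action that is $\lambda\delta$-optimal for a member of $V$ lies in $A(\delta/4)$. By (13), actions in $\tilde A(\lambda)$ then have regret at most $(\lambda+C)\delta$. For the same reason, we can fix $K_2$ so that $\tilde A(K_2)$ contains every $\delta$-optimal action of $f^*$.

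Stage 3 thus costs at most $C\delta\cdot\delta^{-5/2}\log T=CB\log T$.

**Lemma C.2.** *For suitable $K_3$ and $K_4$, the set $\tilde A(K_2)$ splits into at most $(m+1)3^m$ cells with the following property. After Stage 3, for each cell $Q$ and each $j\in[m]$, one of these holds:*

*(a) for each $f\in V$, the kink $\ell_j$ has constant sign on $Q$;*

*(b) for all $f,f'\in V$, $\operatorname{osc}_Q\ell_j\le C\delta$ and $\operatorname{osc}_Q(\ell_j-\ell_j')\le\underline\nu/2$.*

*Proof.* For each $x\in\tilde A(K_2)$, the pigeonhole principle gives $s\in\{\delta,L\delta,\dots,L^m\delta\}$ such that no $|\tilde\ell_j(x)|$ lies in $(s,Ls]$. Classify $x$ by the least such $s$, and by whether each $\tilde\ell_j(x)$ is below $-Ls$, in $[-s,s]$, or above $Ls$. The classes are the cells.

Fix a cell $Q$. If $|\tilde\ell_j|>Ls$ on $Q$, then (13) gives (a). So suppose that $|\tilde\ell_j|\le s$ on $Q$. We prove (b) in two cases.

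*Small cells.* Suppose that $\operatorname{diam}Q\le4\sqrt{Ms}$. Then both $\ell_j-\ell_j'$ and $\ell_j-\tilde\ell_j$ oscillate on $Q$ by at most $C\delta_0\sqrt\delta=C\delta^{5/4}$. This gives (b) for large $K_4$.

*Large cells.* Otherwise, each $x\in Q$ has a partner $x'\in Q$ at distance $a>2\sqrt{Ms}$. The point $z$ at distance $\tau$ from $x$ on the chord $[x,x']$ satisfies $1-\|z\|^2=\tau(a-\tau)$. Choose $\tau\le a/2$ so that this equals $Ms$. Then $\tau\le\sqrt{Ms}$.

The inequalities on the kinks that define the cell are linear, so they hold along the whole chord. This has two consequences. First, Lemma 4.2(b) applies to $\tilde f$ at $z$, and gives an $s$-gate for $j$ with flanks within $Cs$ of $z$. Second, $\tilde f$ is within $ms$ of an affine function on the chord, so
$$\tilde f(z)\ge\min\{\tilde f(x),\tilde f(x')\}-2ms.$$

For large $K_3$, the flanks therefore lie in $\tilde A(K_3)\subseteq A(\delta/4)$. They are $\delta$-clear for $\tilde f$, so they were settled at the end of Stage 2. They also lie within $C\sqrt\delta$ of $x$.

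For survivors $f,f'$ of Stage 3, statements (2) and (12) now give $|(\ell_j-\ell_j')(x)|\le C\delta^{5/4}$. For the pair $f,\tilde f$, statements (13) and (12) give $|(\ell_j-\tilde\ell_j)(x)|\le C\delta$. Both bounds hold at every $x\in Q$, which proves (b). ∎

### C.4 Proof of Lemma 4.4

Fix the trajectory, a cell $Q$, and $\nu\in\mathcal D$. Let $\mathcal T$ be the set of Stage 4 rounds with $x_t\in Q$ and $\nu_t=\nu$. Put $e_t=(f_t-f^*)(x_t)$. The number of cells is bounded, so it suffices to bound $\sum_{t\in\mathcal T}e_t^2$.

**Step 1: slices.** For each $j$ that does not satisfy Lemma C.2(a), split $Q$ into the slices
$$\Sigma_{j,n}=\{x\in Q:\lfloor2\ell_j^*(x)/\nu\rfloor=n\}.$$
We treat slices with different labels $(j,n)$ as distinct. There are at most $C\delta/\nu$ nonempty slices, and each point lies in at most $m$ of them.

Say that $f\in V$ *cuts* $\Sigma_{j,n}$ if $\ell_j$ takes both a positive and a negative value on it. The bound $\operatorname{osc}_Q(\ell_j-\ell_j^*)\le\nu/2$ has two consequences.

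- Any two values of $\ell_j$ on $\Sigma_{j,n}$ differ by less than $\nu$. Since $x_t$ is $\nu$-clear for $f_t$, the function $f_t$ cuts no slice that contains $x_t$.
- Each $f\in V$ cuts at most $2m$ slices. To see this, suppose that it cuts $\Sigma_{j,n}$ and $\Sigma_{j,n'}$ with $n<n'$. Choose $x\in\Sigma_{j,n}$ and $x'\in\Sigma_{j,n'}$ with $\ell_j(x)>0>\ell_j(x')$. Then $\ell_j^*(x')-\ell_j^*(x)<\nu/2$, so $n'=n+1$.

**Step 2: features.** With $\bar x=(x,1)$, define
$$\Phi(x)=\big(f^*(x),\ \bar x,\ (\bar x\,\mathbf 1\{x\in\Sigma\})_\Sigma\big).$$
This vector has dimension $n_\nu\le C\delta/\nu$ and norm at most $C$.

On an uncut slice $\Sigma_{j,n}$, the function $|\ell_j|$ is affine. So for each $t\in\mathcal T$ there is a vector $\vartheta_t$ with $\|\vartheta_t\|^2\le Cn_\nu$ such that
$$(f_t-f^*)(x)=\vartheta_t^\top\Phi(x)\quad\text{for each $x\in Q$ lying in no slice cut by $f_t$.}\tag{14}$$

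**Step 3: random colouring.** Identity (14) can fail at earlier actions, and the set where it fails depends on $t$. To handle this, colour each slice red or green, independently and uniformly. The colouring is used only in the analysis.

Let $\mathcal T'$ consist of the rounds $t\in\mathcal T$ for which all slices containing $x_t$ are green. Define
$$\Lambda_t=n_\nu^{-1}I+\sum_{t'\in\mathcal T',\ t'<t}\Phi(x_{t'})\Phi(x_{t'})^\top.$$
Call $t$ *good* if $t\in\mathcal T'$ and all slices cut by $f_t$ are red. By Step 1, each $t\in\mathcal T$ is good with probability at least $2^{-3m}$.

If $t$ is good, then (14) holds at $x_{t'}$ for every $t'\in\mathcal T'$. Since $f_t,f^*\in V_t$, we get $\|\vartheta_t\|^2_{\Lambda_t}\le C+4K_5\log T$. The Cauchy–Schwarz inequality and $|e_t|\le C$ then give
$$e_t^2\le C\log T\cdot\min\{1,\|\Phi(x_t)\|^2_{\Lambda_t^{-1}}\}.$$
By Lemma D.3 applied to $\mathcal T'$, every colouring satisfies $\sum_{t\text{ good}}e_t^2\le Cn_\nu\log^2T$. Averaging over colourings yields
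$$\sum_{t\in\mathcal T}e_t^2\le2^{3m}Cn_\nu\log^2T.\qquad∎$$

### C.5 Completing the Proof

Write $\nu_*=\nu_*(f^*)$ and $\Gamma=\Gamma(B,\nu_*)$. Let $x^*$ be a maximizer that attains the gap, so that $x^*$ is $\kappa\nu_*$-clear for $f^*$. We choose a comparator $(x^\circ,\nu^\circ)$ as follows.

- If $\kappa\nu_*\ge\underline\nu$, take $x^\circ=x^*$, and let $\nu^\circ$ be the largest element of $\mathcal D$ not exceeding $\kappa\nu_*$. Then $\nu^\circ\ge\max\{\underline\nu,\frac12\min(\kappa\nu_*,\delta)\}$. Hence $\operatorname{pen}(\nu^\circ)\le C(\Gamma+1/B)$.
- Otherwise $\Gamma\ge cB^{-5/6}$. Take $\nu^\circ=\underline\nu$, and use Lemma D.1(c) to find a $\underline\nu$-clear point $x^\circ$ within $C\underline\nu$ of $x^*$. Both its regret and $\operatorname{pen}(\nu^\circ)$ are at most $CB^{-5/6}$.

In both cases $x^\circ$ is $\delta$-optimal, so $(f^*,x^\circ,\nu^\circ)$ is feasible in every round of Stage 4. By the choice of $(f_t,x_t,\nu_t)$,
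$$f^*(x^*)-f^*(x_t)\le C(\Gamma+1/B)+e_t-\operatorname{pen}(\nu_t)\le C(\Gamma+1/B)+\frac{e_t^2}{4\operatorname{pen}(\nu_t)}.$$
By Lemma 4.4, the last term sums to at most $CB\log^2T$ for each of the $O(\log T)$ values of $\nu_t$. Also $T/B\le B$. Adding the cost of the first three stages proves the theorem. ∎

## D Useful Lemmas

**Lemma D.1.** *Let $f\in\mathcal F$ and $j\in[m]$.*

*(a) Given at most $2m$ vectors $a_i$ in a nonzero subspace $W\subseteq\mathbb R^d$, there is a unit vector $v\in W$ with $|a_i^\top v|\ge c\|a_i\|$ for all $i$.*

*(b) If $x\in\mathcal X$ and $|\ell_j(x)|,|s|\le\kappa/2$, then there is $y\in\mathcal X$ with $\ell_j(y)=s$ and $\|y-x\|\le2|s-\ell_j(x)|/\kappa$.*

*(c) For $0<s\le c$, every $x\in\mathcal X$ is within $Cs$ of an $s$-clear point.*

*Proof.* (a) For small $c$, a uniformly random unit vector of $W$ violates each inequality with probability less than $1/(2m)$.

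(b) Wherever $|\ell_j|\le\kappa/2$ on $\mathcal X$, the tangential gradient of $\ell_j$ has norm at least $\|u_j\|-|u_j^\top x|\ge\kappa/2$. Move along the great circle through $x$ and $u_j/\|u_j\|$.

(c) Apply (a) to the tangential gradients of the kinks with $|\ell_j(x)|\le\kappa/2$, and move from $x$ along the resulting great circle. On an arc of constant length, each of these kinks has derivative at least $c$ in absolute value. The other kinks stay above $\kappa/4$ in absolute value. So the points of the arc that are not $s$-clear have total length at most $Cs$. ∎

**Lemma D.2** (Russo and Van Roy, 2013, Proposition 2). *Let $V\ni f^*$ be a class of functions bounded by $C$, whose $1/T$-covering number in the supremum norm is at most $T^C$. Let $\bar f_t$ be a least-squares fit from adaptively chosen actions with 1-subgaussian noise. For a large constant $K_5$, with probability at least $1-1/T$,*
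$$\sum_{t'<t}(\bar f_t-f^*)^2(x_{t'})\le K_5\log T\quad\text{for all }t\le T.$$

The covering condition holds for subsets of $\mathcal F$, because $f$ is Lipschitz in a bounded number of bounded parameters. We apply the lemma conditionally on Stages 1–3.

**Lemma D.3** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\Phi_1,\dots,\Phi_T\in\mathbb R^n$ have norm at most $R$ and $\Lambda_t=\lambda I+\sum_{t'<t}\Phi_{t'}\Phi_{t'}^\top$, then*
$$\sum_t\min\{1,\|\Phi_t\|^2_{\Lambda_t^{-1}}\}\le2n\log\Big(1+\frac{TR^2}{\lambda n}\Big).$$

**Lemma D.4** (Lattimore and Szepesvári, 2020, Chapters 14–15). *With standard Gaussian noise, the laws $\mathbb P,\mathbb P'$ of the history under rewards $f,f'$ satisfy*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\,\mathbb E\sum_t(f-f')^2(x_t),$$
*where the expectation is under $\mathbb P$. For every event $E$,*
$$|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}/2},\qquad\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}}.$$
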